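# Robust logic between two scenes

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagine a system that fills in the hidden parts of a scene by chaining learned rules. The rules contain quantifiers, may be recursive, and sometimes contradict one another. Why should its conclusions be probably correct, and why should it reach them quickly?

The main theorem of Valiant's *Robust logics* guarantees both: the general deduction algorithm is PAC-sound for rule sets of bounded arity. We give a simpler proof for the same algorithm, with the same error bound. The algorithm's knowledge is recorded as two ordinary scenes. Quantified expressions are monotone, so two classical evaluations find their values, and one chain of inequalities shows that those values are right. No game tree, evaluation graph or induction on formulas is needed.

*Keywords:* Deduction; Soundness; Robust logic; PAC semantics; Monotonicity

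## 1. Introduction

Aristotle observed that a false conclusion cannot be drawn from true premises [1]. Learned premises are only usually true, and they have to be applied to situations that are only partly visible. Valiant [10, Theorem 3] showed that deduction can still be both accurate and efficient in these circumstances.

Apart from a union bound, his argument draws on:

(i) a game tree for each quantified expression, evaluated by induction on its depth;

(ii) an extension of this evaluation to unknown and contradictory values;

(iii) a graph of the dependencies among the entries of a scene;

(iv) an examination of the first wrong update, which tacitly uses the correctness of (ii).

Our purpose is to replace this apparatus by one observation. A rule need not be monotone, but each quantified expression inside it is. We keep a lower scene $L$ and an upper scene $U$. The algorithm gives an expression $e$ the value $b$ exactly when $e(U)\le b\le e(L)$, which is easy to test. While the true scene $\sigma$ lies between $L$ and $U$, we therefore have

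$$b\le e(L)\le e(\sigma)\le e(U)\le b,$$

and $b$ is correct.

The gain is in the deterministic part of the proof. The union bound is Valiant's, and representing partial knowledge by a pair is a standard device in logic programming. Section 4 gives the sources. Sections 2 and 3 restate the necessary definitions from [10], and the whole proof is in Section 3.3.1. It invokes no earlier result. The learnability theorem and the completeness proposition of [10] are separate statements and are not treated here.

## 2. Scenes

Fix a constant $\alpha\ge1$, a set $\mathcal A$ of $n$ *tokens*, and finitely many relations of arity at most $\alpha$. An *entry* is a relation with tokens as its arguments, such as $R(a_2,a_5)$. A *scene* $\sigma$ assigns a value $\sigma(v)\in\{0,1\}$ to every entry $v$. We write $\sigma\le\tau$ if $\sigma(v)\le\tau(v)$ for all $v$.

Scenes are drawn from an arbitrary distribution $D$. An *obscured* version of $\sigma$ is obtained by hiding some of its values. The choice of what to hide may depend on $\sigma$ in any way.

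## 3. The logic

### 3.1. Syntax

A *rule* has the form

$$\forall x_1,\dots,x_s\quad Q\to\big[f(e_1,\dots,e_\ell)\equiv R(x_1,\dots,x_s)\big].$$

The *precondition* $Q$ is a predicate of the scene and of $x_1,\dots,x_s$. The *connective* $f$ is any Boolean function. Each $e_j$ is an *independently quantified expression*

$$\triangle_1y_1\cdots\triangle_ky_k\;R_j(z_1,\dots,z_m),$$

where $k\le\alpha$, each $\triangle_i$ is $\exists$ or $\forall$, and each $z_i$ is one of the $x$'s or $y$'s. The $y$'s are private to $e_j$. Variables range over $\mathcal A$, possibly subject to inequality constraints.

Binding $x_1,\dots,x_s$ to tokens gives an *instance* of the rule. Its right-hand side is an entry, called its *head*. Each of its expressions is a function of the scene built from entries by conjunction and disjunction alone. It is therefore *monotone*: $\sigma\le\tau$ implies $e_j(\sigma)\le e_j(\tau)$.

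For a rule set $S$, let $|S|$ be the number of rules, $\|S\|$ the number of occurrences of relation symbols, and $c(S)$ the largest cost of evaluating a connective. Let $N\le|S|n^\alpha$ be the number of instances. Rules may share a right-hand side and may depend on each other cyclically.

### 3.2. Semantics

A scene $\sigma$ *violates* an instance with head $v$ if

$$Q(\sigma)=1\quad\text{and}\quad f\big(e_1(\sigma),\dots,e_\ell(\sigma)\big)\ne\sigma(v).$$

**Definition.** A rule is *$\eta$-accurate* if each of its instances is violated with probability at most $\eta$ under $D$.

### 3.3. Deduction: Soundness

A deduction algorithm receives $S$, an obscured version of $\sigma$, and a queried entry. It returns a *label* for that entry, which is a subset of $\{0,1\}$. The empty label means "nothing predicted", and $\{0,1\}$ is the contradictory value written $0/1$ in [10]. A label for $v$ is *wrong* if it contains $1-\sigma(v)$.

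**Definition.** A deduction algorithm is *PAC-sound* if

(i) its running time is polynomial in $\|S\|$, $n$, $c(S)$ and the length of the input scene, and

(ii) there is a polynomial $p$ such that, for all $D$, $S$ and $\varepsilon>0$, if every rule is $p(\varepsilon/(\|S\|n))$-accurate then the answer to any given query is wrong with probability at most $\varepsilon$.

#### 3.3.1. The general case

The *general deduction algorithm* keeps a label for each entry of each relation in $S$. Initially this is $\{\sigma(v)\}$ if $v$ is visible, and empty otherwise.

An expression *has the value $b$* if one can select a member of each nonempty label so that the expression equals $b$ however the remaining entries are filled in. It may have no value, one value or both. These are the cases (i)–(iv) specified in [10, Section 3.1].

The algorithm scans the instances repeatedly. An instance *fires* if it has not fired before, its precondition test passes, and each of its expressions has a value. To fire it, the algorithm chooses a value $b_j$ of each $e_j$ and adds $f(b_1,\dots,b_\ell)$ to the label of the head. After a scan that changes no label, the algorithm returns the label of the query.

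We make explicit two conventions about preconditions that are implicit in Valiant's proof. First, a test counts as one step; any polynomial cost would serve equally well. Second, a test that passes while no label is wrong implies $Q(\sigma)=1$. Tests may thus consult deduced values. Without such a link, the algorithm could fire a rule that is accurate only because its precondition never holds.

**Theorem** (Valiant [10, Theorem 3]). *For every fixed $\alpha$, the general deduction algorithm is PAC-sound for arbitrary rule sets of arity at most $\alpha$. More precisely, after reading its input it takes*

$$O\big(|S|n^\alpha(\|S\|n^{2\alpha}+c(S))\big)$$

*steps, and if every rule is $\eta$-accurate then with probability at least $1-N\eta$ no label is ever wrong.*

**Proof.** Record the current labels as two scenes $L$ and $U$: put $L(v)=1$ exactly when the label of $v$ contains $1$, and $U(v)=0$ exactly when it contains $0$. For giving a monotone expression the value $1$, the best selection takes $1$ wherever it is available, and the worst filling puts $0$ in every remaining entry. The resulting scene is $L$. For the value $0$ the same reasoning yields $U$. Hence, whether or not there are contradictory labels,

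$$e\text{ has the value }b\iff e(U)\le b\le e(L).\tag{3.1}$$

*Time.* By (3.1), the values of an expression are found by evaluating it on two scenes, using at most $\alpha$ nested loops over $\mathcal A$. A scan meets at most $\|S\|n^\alpha$ expressions, so it costs $O(\|S\|n^{2\alpha})$ apart from the connectives. There are at most $N$ firings, each evaluating one connective, and every scan but the last contains a firing. The time bound follows.

*Accuracy.* By the union bound, with probability at least $1-N\eta$ the scene $\sigma$ violates no instance. Fix such a $\sigma$. To say that no label is wrong is to say that $L\le\sigma\le U$, and this holds initially. If it holds when an instance with head $v$ fires, then $Q(\sigma)=1$, and (3.1) and monotonicity give

$$b_j\le e_j(L)\le e_j(\sigma)\le e_j(U)\le b_j\qquad(1\le j\le\ell).\tag{3.2}$$

The value added to the label of $v$ is therefore $f(e_1(\sigma),\dots,e_\ell(\sigma))=\sigma(v)$. So no label ever becomes wrong.

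Finally, take $p(z)=z^\alpha$. We may assume $\varepsilon\le1$, and then $N\,p(\varepsilon/(\|S\|n))\le|S|\varepsilon^\alpha/\|S\|^\alpha\le\varepsilon$. □

#### 3.3.2. The acyclic case and other variants

The proof does not depend on the order of the instances, on how the $b_j$ are chosen, or on whether every eligible instance is actually fired. Valiant's acyclic algorithm is a single scan in topological order, so [10, Theorem 2] follows as well. One scan costs $O(\|S\|n^{2\alpha}+|S|n^\alpha c(S))$, which is the bound given there.

The informal description in [10] also lets an instance fire as soon as some of its arguments force the value of $f$. Applying (3.2) to those arguments shows that the forced value is again $f(e_1(\sigma),\dots,e_\ell(\sigma))$, so the error bound is unchanged. The time remains polynomial provided that forcing can be tested in polynomial time, as it can for linear threshold functions.

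The theorem asks only for polynomial time, but the exponent is easily lowered. Suppose that the quantifiers and inequality constraints of each expression mention only variables that occur as arguments of its relation. The expression then has at most $\alpha$ variables, free and bound together. So all expressions can be tabulated on $L$ and $U$, for all bindings, in $O(\|S\|n^\alpha)$ steps. Rebuilding the tables after each firing, and scanning by table lookup, gives total time

$$O\big(|S|\,\|S\|\,n^{2\alpha}+|S|n^\alpha c(S)\big).$$

This is the power of $n$ that Valiant reaches by updating game trees incrementally, although the coefficient he states is smaller.

## 4. Related work

Three lines of work are close to this one.

*Robust logic.* The model, the algorithm, the theorem and the union bound over instances are due to Valiant [10]. Our induction along the run is his first-error argument in direct form, with (3.2) proving the step that he leaves tacit. Cheng's survey [3, Theorem 2.5] gives an abridged account that does not count the scans or verify partial evaluation.

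*Reasoning in PAC semantics.* Juba [8, Propositions 2 and 3] observed that the union bound carries any classically valid inference over to PAC semantics, and that its loss is unavoidable in general. This is the simplest earlier treatment of the probabilistic step that we know, and we follow it in disposing of probability first. To obtain Valiant's theorem from it, one must still show that the algorithm, with its quantifiers and four labels, is classically sound and efficient. Equivalence (3.1) is the key to both. Juba's own partial evaluation [8, Definition 7] is three-valued and proceeds by induction on formulas, using extreme fillings at each threshold gate. Here a single pair of scenes serves every expression. Hiding that may depend on the scene was studied by Michael [9].

*Many-valued logic programming.* The four labels are Belnap's truth values [2]. Their representation by pairs comes from the theory of bilattices of Ginsberg [7] and Fitting [6], and lower and upper interpretations are the basis of approximation fixpoint theory [5]. It is also known that four-valued evaluation reduces to a pair of two-valued evaluations; see [4, Definition 12] and the discussion there, which credits Feferman. Equivalence (3.1) is the negation-free case. Our contribution is to observe that Valiant's evaluation of expressions is exactly this case, and to derive both halves of his theorem from it.

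## 5. Conclusion

In robust logic the quantifiers act only on unnegated relations, and the connective is applied only afterwards, to truth values. This separation allows two ordinary scenes to carry all the partial and contradictory information that deduction produces. The proof uses nothing about expressions except that they are monotone and cheap to evaluate. It therefore applies equally to any monotone expressions computable in polynomial time, such as "at least $k$ tokens satisfy $R$" or "there is an $R$-path from $x_1$ to $x_2$".

## References

[1] Aristotle, Prior Analytics, Book II, Part 2.

[2] N.D. Belnap, A useful four-valued logic, in: J.M. Dunn, G. Epstein (Eds.), Modern Uses of Multiple-Valued Logic, Reidel, Dordrecht, 1977.

[3] J. Cheng, AI reasoning systems: PAC and applied methods, arXiv:1807.05054, 2018.

[4] M. Denecker, Y. Lierler, M. Truszczyński, J. Vennekens, The informal semantics of Answer Set Programming: A Tarskian perspective, arXiv:1901.09125, 2019.

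[5] M. Denecker, V. Marek, M. Truszczyński, Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning, in: J. Minker (Ed.), Logic-Based Artificial Intelligence, Kluwer, 2000, pp. 127–144.

[6] M. Fitting, Bilattices and the semantics of logic programming, J. Logic Programming 11 (1991) 91–116.

[7] M.L. Ginsberg, Multivalued logics: A uniform approach to reasoning in artificial intelligence, Computational Intelligence 4 (1988) 265–316.

[8] B. Juba, Learning implicitly in reasoning in PAC-Semantics, arXiv:1209.0056, 2012.

[9] L. Michael, Learning from partial observations, in: Proc. IJCAI-07, 2007.

[10] L.G. Valiant, Robust logics, Artificial Intelligence 117 (2000) 231–253.
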